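# Competitive Recourse for Consistent Low-Rank Approximation via an Eluder Argument with Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank representation of changing data must be updated, and every new feature has a cost downstream. Known bounds on this cost are worst-case over streams. We ask for an online algorithm that, on every stream, introduces nearly as few features as the best sequence of rank-$k$ subspaces chosen in hindsight. Suppose the algorithm may hold $K\ge k$ features, and let $r=(K+1)/(K+1-k)$. For every fixed $\epsilon>0$, we show that the optimal randomized competitive ratio with expected error factor $1+\epsilon$ is $r$, up to logarithmic factors. Deterministic algorithms have a threshold at error factor $r$. Above it, they achieve ratio $O(r\log\kappa)$, where $\kappa$ measures the required precision. Below it, their ratio is exponential in $K-k$. Our upper bounds depend on neither the ambient dimension nor the length of the stream. The proofs extend the task-eluder argument from lifelong learning to a hidden representation that moves.

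## 1 Introduction

Principal components often serve as features for other models. As rows are inserted, deleted or expire, the principal subspace changes, and those models must be retrained. *Consistent low-rank approximation*, introduced by Woodruff and Zhou [2026], asks for subspaces that stay accurate while changing little. The total change is called the *recourse*.

Woodruff and Zhou bound recourse in the worst case. With deletions, such a bound must grow with the length of the stream, although on a particular stream one subspace may suffice throughout. They observe that the SVD, Frequent Directions and leverage-score sampling can change at every step when no change is needed. They set aside the goal of approximating the optimal recourse multiplicatively (their Section 1.2.2). This goal, *competitive recourse*, has been reached for covering problems and clustering [Bhattacharya et al., 2023; Buchbinder et al., 2025]. To our knowledge, it has remained open for low-rank approximation.

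Our starting point is an idea of Wang, Zhang and Vinayak [2025] for lifelong learning. They keep a representation until it fails a test, and show that each failure reveals something new about one fixed hidden representation. We let the offline optimum play the hidden representation. Since it moves at unknown times, the algorithm must also forget. Our main contributions are:

1. A deterministic algorithm with error factor $(1+\epsilon)r$ and ratio $O(r\epsilon^{-2}\log(2\kappa/\epsilon))$ (Theorem 1).
2. A randomized algorithm with expected error factor $1+\epsilon$ and ratio $O(r\epsilon^{-5}\log^2(2\kappa/\epsilon))$. It applies even when $K=k$ (Theorem 2).
3. Lower bounds showing that both ratios are optimal up to logarithms for fixed $\epsilon$, and that error factor $r$ is the deterministic threshold (Theorems 3 and 4).

We measure recourse by the number of new features. Section 7 shows that comparable guarantees are impossible for the usual continuous measures.

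## 2 Preliminaries

**Notation.** For a subspace $V\subseteq\mathbb R^d$, let $P_V$ be the orthogonal projection onto $V$. Let $G|_V$ be the quadratic form $G$ restricted to $V$, written in an orthonormal basis. Empty determinants equal $1$. The operations $\min(G,\Lambda I)$ and $\max(G,I)$ act on eigenvalues. Logarithms are natural.

### 2.1 Problem formulation

Fix $1\le k\le K<d$, and write
$$j=K+1-k,\qquad r=\frac{K+1}{j}.$$
At time $t$, the algorithm receives a matrix $A_t$ with $d$ columns and an error budget $b_t>0$. Successive matrices may differ arbitrarily. Define
$$\mathrm{err}_t(V)=\|A_t(I-P_V)\|_F^2,\qquad \mathrm{OPT}_t=\min_{\dim U\le k}\mathrm{err}_t(U),\qquad C_t=A_t^\top A_t/b_t .$$

**Assumption 1 (Feasibility and precision).** For a known $\kappa\ge1$, every budget satisfies $b_t\ge\mathrm{OPT}_t$ and $b_t\ge\|A_t\|_F^2/\kappa$.

Moving from $V$ to $V'$ costs
$$\mathrm{new}(V,V')=\dim V'-\dim(V\cap V').$$
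This is the fewest vectors that, together with $V$, span a space containing $V'$. It therefore satisfies the triangle inequality. The recourse of a sequence is $\sum_t\mathrm{new}(V_{t-1},V_t)$, where $V_0=\{0\}$.

**Competitive recourse.** Let $R^*$ be the least recourse of a sequence $(U_t)$ with $\dim U_t\le k$ and $\mathrm{err}_t(U_t)\le b_t$. An online algorithm must always output subspaces with $\dim V_t\le K$. It is:

- *$\alpha$-accurate*, for $\alpha\ge 1$, if $\mathbb E\,\mathrm{err}_t(V_t)\le\alpha b_t$ for every input and every $t$;
- *$c$-competitive* if its expected recourse is at most $cR^*$ plus a constant independent of the input.

Inputs to randomized algorithms are fixed in advance.

**Remark 1 (Comparison with prior work).** Woodruff and Zhou [2026] take $K=k$, single-row updates, and relative budgets $b_t=\beta\,\mathrm{OPT}_t$. Our upper bounds cover this case under Assumption 1, and Appendix B.5 transfers Theorems 3 and 4 to it. Their recourse, $\sum_t\|P_{V_t}-P_{V_{t-1}}\|_F^2$, is at most twice ours.

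Assumption 1 can be enforced by raising a feasible budget to at least $\|A_t\|_F^2/\kappa$. Theorem 3 shows that dependence on $\kappa$ is unavoidable.

### 2.2 Background: the task-eluder argument

For linear representations, Wang et al. [2025] bound the number of failed tests by $O(k\log(1/\epsilon))$. Each failure raises a log-determinant in the $k$ coordinates of the hidden subspace, so the bound does not involve $d$.

Our data need not lie in the hidden subspace. For $G\succeq I$, we therefore define
$$L_G(U)=\log\det(G|_{U^\perp}),\qquad \Psi_G(U)=\log\det G-L_G(U).$$
If $G=I+\sum_i a_ia_i^\top$ and every $a_i$ lies in $U$, then $\Psi_G(U)$ is their potential, up to scaling of the data. In general, $L_G(U)$ measures what $G$ has accumulated outside $U$.

## 3 Algorithms and potential for competitive recourse

### 3.1 Algorithms

Fix $\epsilon\in(0,1]$, and set $\eta=\epsilon/16$ and $\Lambda=\kappa/\eta$.

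**High-level overview.** Both algorithms keep a matrix $I\preceq G\preceq\Lambda I$ summarizing past failures. A large eigenvalue marks a direction that should be represented accurately. After a failed test, they call
$$\textsf{Learn}(C):\qquad \Delta=\frac{\eta\, C}{\operatorname{tr}(CG^{-1})},\qquad G\leftarrow\min(G+\Delta,\Lambda I).$$
They then shrink $G$ until it fits into $K$ features. The output subspace follows $G$ lazily.

> **Algorithm 1 (deterministic).** Start with $G=I$ and $V=\{0\}$. At time $t$, repeat steps 1–3 while $\mathrm{err}_t(V)>(1+\epsilon)r\,b_t$, and then output $V$.
>
> 1. Call $\textsf{Learn}(C_t)$.
> 2. *Forget.* Let $\rho$ be the $(K+1)$-st largest eigenvalue of $G$. Set $G\leftarrow\max(G/\rho,I)$.
> 3. *Exchange.* While $G|_{V^\perp}$ has an eigenvector with eigenvalue above $1+\eta$, add it to $V$. Whenever this makes $\dim V=K+1$, choose a unit $z\in V$ with $Gz=z$ and set $V\leftarrow V\cap z^\perp$.

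The vector $z$ exists because $\operatorname{rank}(G-I)\le K$ after step 2.

The randomized algorithm also keeps an approximation $B$ of $G$. The eigenvalues of $B$ lie on the grid
$$s_\ell=\Lambda^{\ell/q}\quad(0\le\ell\le q),\qquad q=\lceil10\eta^{-1}\log\Lambda\rceil .$$
At the start, it independently draws $\xi$ uniformly from $[0,1)$ and $\omega_1,\dots,\omega_d\sim\mathcal N(0,I_d)$. For a spectral decomposition $B=\sum_\ell s_\ell\Pi_\ell$, put
$$p_\ell=\Big(1-\frac{(1+\eta)e^\eta}{s_\ell}\Big)_+,\qquad m_\ell=p_\ell\operatorname{rank}\Pi_\ell,$$
$$n_\ell=\Big\lfloor\xi+\sum_{i\le\ell}m_i\Big\rfloor-\Big\lfloor\xi+\sum_{i<\ell}m_i\Big\rfloor,\qquad V(B)=\operatorname{span}\{\Pi_\ell\omega_i:0\le\ell\le q,\ 1\le i\le n_\ell\}.$$
Thus $V(B)$ takes a random subspace of each eigenspace, occupying a fraction $p_\ell$ of its dimension on average.

> **Algorithm 2 (randomized).** Let $K'=K+\eta/2$ and $\gamma=1-k/K'$. Start with $G=B=I$. At time $t$:
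>
> 1. While $\operatorname{tr}(C_tG^{-1})>1+4\eta$, call $\textsf{Learn}(C_t)$ and then *forget*: change $G$ so that $H=(1-\gamma)I+\gamma G$ becomes $\max(e^{-\nu}H,I)$, using the least $\nu\ge0$ that gives $\operatorname{tr}(I-G^{-1})\le K'$.
> 2. While $G^{-1/2}BG^{-1/2}$ has an eigenvalue $e^u$ with $|u|>\eta$, make a *correction*:
>    - Move this one $u$ toward zero by $\eta/2$, keeping the eigenvectors fixed. This is a rank-one change of $B$.
>    - Clip the eigenvalues of $B$ to $[1,\Lambda]$.
>    - Round each eigenvalue of $B$ randomly to a neighboring grid point, preserving its mean.
> 3. Output $V(B)$.

### 3.2 An eluder bound for a moving representation

The following lemma counts the failed tests of both algorithms.

**Lemma 1.** *Fix $\gamma\in(0,1]$ and $c\ge1/\gamma$. Let*
$$H=(1-\gamma)I+\gamma G,\qquad \Phi(G,U)=\log\det G-c\,L_H(U).$$
*Suppose $G$ starts at $I$ and changes only through:*

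1. *calls to $\textsf{Learn}(C_t)$ made when $\operatorname{tr}(C_tG^{-1})\ge(1+4\eta)c\gamma$;*
2. *steps that preserve $I\preceq G\preceq\Lambda I$ and do not decrease $\Phi(G,U)$ for any $U$ of dimension at most $k$.*

*Then $\textsf{Learn}$ is called at most $c\,\eta^{-2}R^*\log\Lambda$ times.*

The proof is in Appendix A. If one subspace meets every budget, then $R^*\le k$, and the bound has the "$k$ times a logarithm" form of the task-eluder dimension.

### 3.3 A closer look at forgetting

Algorithm 1 divides at least $K+1$ eigenvalues by $\rho$. This removes at least $(K+1)\log\rho$ from $\log\det G$. It removes at most $k\log\rho$ from $\Psi_G(U)$, simultaneously for all $k$-dimensional $U$.

The weight $c=r$ balances these two changes exactly. The algorithm can therefore forget without knowing which directions the offline solution has discarded.

## 4 Theoretical guarantees

### 4.1 Warm-up: refitting on failure

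Recomputing the top $K$ singular vectors only when the test fails is not competitive. Let $k\ge2$. Alternate between the rows $e_1$ and $e_2$, each accompanied by tiny multiples of $e_3,\dots,e_{K+1}$, with a small budget covering those tiny rows. This rule changes its subspace at every step, whereas $R^*\le2$. Some memory of earlier failures is needed.

### 4.2 Main results

All proofs are in Appendix B.

**Theorem 1.** *Algorithm 1 is $(1+\epsilon)r$-accurate. Its recourse is at most*
$$512\,r\,\epsilon^{-2}\log(16\kappa/\epsilon)\cdot R^*.$$

**Theorem 2.** *Algorithm 2 is $(1+\epsilon)$-accurate. Its expected recourse is at most*
$$O\big(r\,\epsilon^{-5}\log^2(16\kappa/\epsilon)\big)\cdot R^*.$$

Neither bound has an additive term. The next theorem shows that the factors $r$ and $\log\kappa$ are needed together.

**Theorem 3.** *Let $d=K+j$. Every $\alpha$-accurate algorithm, even a randomized one, has competitive ratio at least*
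$$\frac r{150}\left\lfloor\frac{\log\kappa}{\log(800\alpha r)}\right\rfloor .$$

The error factor in Theorem 1 is also necessary.

**Theorem 4.** *Let $d=K+1$, $\kappa\ge r$ and $\theta>0$. If $\alpha<r/(1+\theta)$, every deterministic $\alpha$-accurate algorithm has competitive ratio at least*
$$\frac1j\left(\exp\Big(\frac j2\big(\theta-\log(1+\theta)\big)\Big)-1\right).$$

## 5 Examples

**Exact rank and twice the rank.** Fix $\epsilon\in(0,1)$, let $k$ be large, and let $\kappa\ge k^2$. The theorems give the following optimal competitive ratios, where $\tilde\Theta$ hides powers of $\log\kappa$.

| Features $K$ | Error factor $\alpha$ | Deterministic | Randomized |
|---|---|---|---|
| $k$ | $1+\epsilon$ | at least $e^{\Omega(k)}$ | $\tilde\Theta(k)$ |
| $2k-1$ | $2-\epsilon$ | at least $e^{\Omega(k)}$ | $O(\log^2\kappa)$ |
| $2k-1$ | $2+\epsilon$ | $\Theta(\log\kappa)$ | $\Theta(\log\kappa)$ |

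For the first deterministic bound, take $1+\theta=(k+1)/(2\alpha)$ in Theorem 4. With $K=\lceil(1+\epsilon)k\rceil$, Theorem 2 gives expected error factor $1+\epsilon$ and ratio $O(\log^2\kappa)$.

**Spectral and worst-row error.** Algorithm 1 can handle a family of constraints at each time, provided the offline solution meets all of them. Feed it violated constraints until none remains. Lemma 1 bounds the total number of violations. For squared spectral error, use the rows $y^\top A_t$ with $\|y\|=1$. For worst-row error, use the individual rows. Theorem 1 holds for both objectives.

**Sliding windows and sketches.** Sliding windows are a special case of our model. One may also replace $A_t$ by a sketch that preserves the error of every subspace of dimension at most $K$ within $1\pm\epsilon$, and use budgets $(1+\epsilon)b_t$. The original offline solution remains feasible. Our recourse bounds are therefore unchanged, however much the sketch changes, and the error factor grows by $(1+\epsilon)/(1-\epsilon)$.

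## 6 Related work

Consistency was studied for clustering by Lattanzi and Vassilvitskii [2017]. For low-rank approximation, Woodruff and Zhou [2026] give recourse $\tilde O(k^{3/2}/\epsilon^2)$ for integer insertion streams, and state a bound linear in the number of updates when deletions are allowed. Those worst-case bounds complement ours, which compare with the optimum on each stream.

Bhattacharya et al. [2023] obtain competitive recourse for packing and covering constraints in fixed coordinates. Buchbinder et al. [2025] apply that framework to clustering with extra centers. Our matrices $C_t$ need not share an eigenbasis, and this changes the answer. Randomized paging has ratio $O(\log k)$ [Fiat et al., 1991], whereas Theorem 3 gives $\Omega(k)$ when $K=k$. The quantity $r$ is close to the paging ratio $K/(K-k+1)$ of Sleator and Tarjan [1985]. Online PCA [Warmuth and Kuzmin, 2008] also uses capped matrices and random projections, but controls cumulative regret.

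Testing a representation before updating it goes back to Balcan et al. [2015] and Cao et al. [2022]. Our counting argument builds on Wang et al. [2025], who use the elliptical potential lemma [Abbasi-Yadkori et al., 2011].

Several other ingredients have precedents. Forgetting resembles rent collection in Landlord [Young, 2002] and shrinkage in Frequent Directions [Ghashami et al., 2016], whose error factor has the same form as $r$. Determinants control exchanges in rank-revealing factorizations [Gu and Eisenstat, 1996]. Our rounding uses systematic sampling [Madow, 1949] and the S-divergence [Sra, 2016].

## 7 Discussion and future work

Counting new features charges a full unit for a tiny rotation. It is natural to try charging both the algorithm and the offline solution by a continuous measure instead. The usual choices do not admit guarantees like ours, however many extra features are allowed.

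**Proposition 1.** *Let $K\ge k$, $\alpha\ge1$ and $\kappa\ge128\alpha k^2$. Each of the following holds for some $d\le3K$ and all randomized $\alpha$-accurate algorithms.*

*(a) If a move costs $\|P_V-P_{V'}\|_F^2$, no finite competitive ratio is possible.*

*(b) If a move costs any unitarily invariant norm of $P_V-P_{V'}$, the ratio is at least $\sqrt k/14$.*

The proof is in Appendix C. Part (a) answers the competitive question negatively for the measure of Woodruff and Zhou. Theorems 1–4 answer it for the number of new features.

We have not determined the best dependence on $\epsilon$. For fixed $\epsilon$, our bounds leave a factor of order $\log(2r)$ in Theorem 1, and a further $\log\kappa$ in Theorem 2. The accuracy in Theorem 2 holds in expectation at each time. We do not know the optimal ratio when error factor $1+\epsilon$ must hold with probability one.

## A Supplementary material for Section 3

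### A.1 Auxiliary lemma

**Lemma A.1.** *Let $I\preceq G\preceq\Lambda I$ and $\Delta\succeq0$.*

*(a) $L_G(U)$ is nonnegative and monotone in $G$, and*
$$L_{G+\Delta}(U)-L_G(U)\le\min\{\operatorname{tr}(\Delta P_{U^\perp}),\operatorname{tr}(\Delta G^{-1})\}.$$

*(b) If $G|_{U^\perp}\preceq(1+\eta)I$, then $P_{U^\perp}\preceq(1+\eta)G^{-1}$.*

*(c) If $U\subseteq V$, then $0\le L_G(U)-L_G(V)\le(\dim V-\dim U)\log\Lambda$.*

*(d) If $G'\succeq I$ and $G'\succeq G/\rho$ for some $\rho\ge1$, then $\Psi_{G'}(U)\ge\Psi_G(U)-\dim U\cdot\log\rho$.*

*(e) $\textsf{Learn}$, with increment $\Delta$, raises $\log\det G$ by at least $\log(1+\eta)-\operatorname{tr}\Delta/\Lambda$.*

*Proof.* Let the columns of $W$ be an orthonormal basis of $U^\perp$, and put $Q=W(W^\top GW)^{-1}W^\top$. Since $G\succeq I$, we have $Q\preceq P_{U^\perp}$. Since $G^{1/2}QG^{1/2}$ is an orthogonal projection, $Q\preceq G^{-1}$. Concavity of $\log\det$ bounds the increment in (a) by $\operatorname{tr}(\Delta Q)$, which proves (a). Under the hypothesis of (b), $P_{U^\perp}\preceq(1+\eta)Q$, which proves (b).

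The difference in (c) is the log-determinant of the Schur complement of $G|_{V^\perp}$ in $G|_{U^\perp}$. This matrix has order $\dim V-\dim U$ and eigenvalues in $[1,\Lambda]$.

For (d), use the block determinant identity $\Psi_G(U)=-\log\det(G^{-1}|_U)$ together with $(G')^{-1}\preceq\rho G^{-1}$.

For (e), adding $\Delta$ multiplies the determinant by at least $1+\operatorname{tr}(\Delta G^{-1})=1+\eta$. Let $g_i\le g_i'$ be the ordered eigenvalues of $G$ and $G+\Delta$. Since $g_i\le\Lambda$, clipping reduces the log-determinant by
$$\sum_i\big(\log(g_i'/\Lambda)\big)_+\le\sum_i\frac{g_i'-g_i}{\Lambda}=\frac{\operatorname{tr}\Delta}\Lambda.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

Fix an optimal offline sequence $(U_t)$. At time $t$, first move the offline subspace and then run the algorithm. Initially $\Phi=0$.

**Learning.** Put $\tau=\operatorname{tr}(C_tG^{-1})$. We have $\operatorname{tr}C_t\le\kappa$ and $\operatorname{tr}(C_tP_{U_t^\perp})\le1$. The new $H$ is at most $H+\gamma\Delta$. By Lemma A.1(a,e), $\Phi$ increases by at least
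$$\log(1+\eta)-\frac{\eta^2}\tau-\frac{c\gamma\eta}\tau\ \ge\ \eta-\frac{\eta^2}2-\frac{\eta(1+\eta)}{1+4\eta}\ \ge\ \eta^2 .$$
Here we used $c\gamma\ge1$ and $\eta\le1/16$.

**Offline moves.** Let $d_t=\dim U_{t-1}-\dim(U_{t-1}\cap U_t)$. By Lemma A.1(c),
$$L_H(U_t)\le L_H(U_{t-1}\cap U_t)\le L_H(U_{t-1})+d_t\log\Lambda .$$
The move therefore lowers $\Phi$ by at most $c\,d_t\log\Lambda$.

**Summing.** Concavity gives $L_H(U)\ge\gamma L_G(U)$. Hence, by Lemma A.1(c),
$$\Phi(G,U_t)\le\Psi_G(U_t)\le\dim U_t\cdot\log\Lambda.$$
If $N$ calls have been made by some moment of time $t$, then
$$\eta^2N\le c\Big(\dim U_t+\sum_{s\le t}d_s\Big)\log\Lambda .$$
The expression in parentheses equals $\sum_{s\le t}\mathrm{new}(U_{s-1},U_s)$, which is at most $R^*$. $\blacksquare$

## B Supplementary material for Section 4

### B.1 Proof of Theorem 1

**Counting failed tests.** We apply Lemma 1 with $\gamma=1$ and $c=r$. At every test, $G|_{V^\perp}\preceq(1+\eta)I$. By Lemma A.1(b), failure implies
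$$\operatorname{tr}(C_tG^{-1})>\frac{(1+16\eta)r}{1+\eta}\ge(1+4\eta)r .$$

For the forgetting step, write $\Phi=r\Psi_G(U)-(r-1)\log\det G$. The log-determinant drops by at least $(K+1)\log\rho$. By Lemma A.1(d), $\Psi_G(U)$ drops by at most $k\log\rho$. Since $(r-1)(K+1)=rk$, the potential does not decrease. The number $N$ of failed tests is therefore at most $r\eta^{-2}R^*\log\Lambda$.

**Counting exchanges.** The quantity $L_G(V)$ is nonnegative and starts at zero. By Lemma A.1(a), learning raises it by at most $\eta$, and forgetting cannot raise it.

Adding an eigenvector with eigenvalue $\mu>1+\eta$ lowers it by $\log\mu$. Removing $z$ leaves it unchanged, because $Gz=z$ means that $G|_{V^\perp}$ gains a diagonal block equal to $1$.

There are thus at most $\eta N/\log(1+\eta)\le2N$ exchanges, each costing at most one. All loops terminate, and accuracy follows from the stopping rule. $\blacksquare$

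### B.2 Proof of Theorem 2

**Counting failed tests.** Take $c=1/\gamma$ in Lemma 1. Its first condition is the test in step 1. For the second, write
$$\Phi=\big(\log\det G-\gamma^{-1}\log\det H\big)+\gamma^{-1}\Psi_H(U).$$
Increase $\nu$ continuously from zero to its final value. Let $g>1$ be an eigenvalue of $G$, and let $h=1-\gamma+\gamma g$. Then $\dot h=-h$ and $\dot g=-h/\gamma$, so
$$\frac{d}{d\nu}\big(\log g-\gamma^{-1}\log h\big)=\frac{1-\gamma}\gamma\Big(1-\frac1g\Big).$$
Eigenvalues equal to $1$ do not move. Throughout forgetting, $\operatorname{tr}(I-G^{-1})\ge K'$. The first part of $\Phi$ therefore rises by at least $\nu(1-\gamma)K'/\gamma=\nu k/\gamma$. By Lemma A.1(d), the second part falls by at most this amount.

Since $1/\gamma=K'/(K-k+\eta/2)\le2r/\eta$, the number of calls to $\textsf{Learn}$ satisfies
$$N\le2r\eta^{-3}R^*\log\Lambda. \tag{1}$$
The evolution of $G$, and hence $N$, is deterministic.

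**Counting corrections.** Define
$$D(G,B)=\log\det\frac{G+B}2-\frac12\log\det G-\frac12\log\det B=\sum_i\log\cosh\frac{u_i}2\ \ge0,$$
where $e^{u_i}$ are the eigenvalues of $G^{-1/2}BG^{-1/2}$. Initially $D=0$.

For $G'\succeq G$, integrating along the segment from $G$ to $G'$ gives
$$0\le\log\det(G'+B)-\log\det(G+B)\le\log\det G'-\log\det G .$$
A monotone move of $G$ therefore changes $D$ by at most half the absolute change in $\log\det G$. Adding $\Delta$ raises $\log\det G$ by at most $\eta$. Clipping and forgetting decrease $G$, and $\log\det G$ stays nonnegative. Moves of $G$ thus raise $D$ by at most $\eta N$ in total.

Now consider the three parts of a correction.

1. The rank-one change lowers $D$ by at least $(\eta/4)\tanh(\eta/4)\ge\eta^2/20$. It moves all ordered eigenvalues of $B$ in the same direction and changes $\log\det B$ by $\pm\eta/2$. Their logarithmic distances from the grid consequently sum to at most $\eta/2$.

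2. Clipping does not raise $D$. Indeed, if $x$ is an eigenvalue of $B$ with unit eigenvector $v$, then
$$\frac{\partial D}{\partial x}=v^\top(G+B)^{-1}v-\frac1{2x}\in\Big[\frac1{\Lambda+x}-\frac1{2x},\ \frac1{1+x}-\frac1{2x}\Big].$$
This is nonnegative for $x\ge\Lambda$ and nonpositive for $x\le1$. Clipped eigenvalues land on the grid.

3. Let $\delta=(\log\Lambda)/q\le\eta/10$. Suppose $x=ae^s$ is rounded to $X\in\{a,ae^\delta\}$ with $\mathbb EX=x$. Taylor's theorem gives
$$\log x-\mathbb E\log X\le\frac{\operatorname{Var}X}{2a^2}=\frac{(e^s-1)(e^\delta-e^s)}2\le\delta\min(s,\delta-s).$$
So $-\frac12\log\det B$ rises by at most $\delta\eta/4\le\eta^2/40$ in expectation. By concavity, the first term of $D$ does not rise in expectation.

Each correction thus lowers $D$ by at least $\eta^2/40$ in conditional expectation. The net decrease over the first $n$ corrections is always at most $\eta N$. Taking expectations and letting $n\to\infty$ gives
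$$\mathbb E[\text{number of corrections}]\le40N/\eta. \tag{2}$$
In particular, the loops terminate almost surely.

**Cost of a correction.** Suppose its rank-one change is a multiple of $aa^\top$. The space $E=\operatorname{span}\{\Pi_\ell a:0\le\ell\le q\}$ contains $a$, is invariant under $B$, and has dimension at most $q+1$. The correction preserves the decomposition $E\oplus E^\perp$. It leaves $B$ unchanged on $E^\perp$, where the eigenvalues are already on the grid. Writing primes for the new values,
$$\sum_\ell\operatorname{rank}(\Pi_\ell'-\Pi_\ell)\le2(q+1).$$

Since $|n_\ell-m_\ell|<1$, we also have $|n_\ell'-n_\ell|\le2+\operatorname{rank}(\Pi_\ell'-\Pi_\ell)$. The space $V(B')$ lies in the span of $V(B)$, the ranges of the matrices $\Pi_\ell'-\Pi_\ell$, and the vectors $\Pi_\ell'\omega_i$ with $n_\ell<i\le n_\ell'$. Hence
$$\mathrm{new}(V(B),V(B'))\le6(q+1).$$
As $V(I)=\{0\}$, combining this with (1), (2) and the triangle inequality proves the recourse bound.

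**Dimension.** At output times, $e^{-\eta}G\preceq B\preceq e^\eta G$. Let $g_i$ be the eigenvalues of $G$, and let $J=\{i:g_i>1+\eta\}$. Then
$$\sum_\ell m_\ell\le\sum_{i\in J}\Big(1-\frac{1+\eta}{g_i}\Big)\le\min\{|J|,\ (1+\eta)K'-\eta|J|\}\le K .$$
For the last inequality, use the first term if $|J|\le K$ and the second otherwise. Thus $\dim V(B)\le\lfloor\xi+K\rfloor=K$.

**Accuracy.** The matrix $B$ is independent of $\xi$ and the $\omega_i$. Given $B$, we have $\mathbb En_\ell=m_\ell$ and $n_\ell\le\lceil m_\ell\rceil\le\operatorname{rank}\Pi_\ell$. Given also $\xi$, the vectors $\Pi_\ell\omega_i$, $i\le n_\ell$, span a uniformly random $n_\ell$-dimensional subspace of the range of $\Pi_\ell$. Therefore
$$\mathbb E[I-P_{V(B)}\mid B]=\sum_\ell(1-p_\ell)\Pi_\ell\preceq(1+\eta)e^\eta B^{-1}\preceq(1+\eta)e^{2\eta}G^{-1}.$$
The expected error is at most $(1+\eta)e^{2\eta}(1+4\eta)b_t\le e^{7\eta}b_t\le(1+\epsilon)b_t$. $\blacksquare$

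### B.3 Proof of Theorem 3

In all our lower bounds, each $A_t$ is a single row and $b_t=1$. Each construction is repeated for arbitrarily many phases, so initial costs and additive constants are irrelevant. We may average over random inputs because the algorithm's guarantees hold for each fixed input.

Let $\rho=(800\alpha r)^{-1/2}$ and $m=\lfloor\log\kappa/\log(800\alpha r)\rfloor$. We may assume $m\ge1$. A *chain* is a sequence
$$x_0=0,\qquad x_\ell=x_{\ell-1}+\rho^{\ell-1}w_\ell\quad(1\le\ell\le m),$$
where the $w_\ell$ are independent uniform unit vectors. Its $\ell$-th input is the row $x_\ell/(2\rho^\ell)$, whose squared norm is at most $\rho^{-2m}\le\kappa$. A phase consists of $k$ independent chains.

**Offline cost.** Since $\|x_m-x_\ell\|\le2\rho^\ell$, any $k$-dimensional subspace containing the $k$ endpoints meets every budget in the phase. Moving between two such subspaces costs at most
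$$\min(k,d-k)\le\min(k,2j)\le3k/r.$$

**Online cost.** Condition on the past before the $\ell$-th input of a chain. Let $n\ge j$ be the codimension of $V_{t-1}$, and let $Z=\operatorname{dist}(w_\ell,V_{t-1})^2$. Then
$$\mathbb EZ=\frac nd\ge\frac1{2r},\qquad \mathbb EZ^2=\frac{n(n+2)}{d(d+2)}\le3(\mathbb EZ)^2 .$$
The Paley–Zygmund inequality gives $\Pr(Z\ge1/(4r))\ge1/12$.

At least one of $x_{\ell-1}\pm\rho^{\ell-1}w_\ell$ has distance at least $\rho^{\ell-1}\sqrt Z$ from $V_{t-1}$. By symmetry, with probability at least $1/24$,
$$\mathrm{err}_t(V_{t-1})\ge\frac1{16r\rho^2}=50\alpha .$$
Markov's inequality gives $\Pr(\mathrm{err}_t(V_t)\ge50\alpha)\le1/50$. Thus $V_t\not\subseteq V_{t-1}$ with probability at least $1/24-1/50>1/50$. The expected online cost per phase is at least $km/50$, so the ratio is at least $rm/150$. $\blacksquare$

### B.4 Proof of Theorem 4

Put $Q=\exp(j(\theta-\log(1+\theta))/2)$. We use Lemma 2.2 of Dasgupta and Gupta [2003]: for $j<d$, the squared projection of a uniform unit vector in $\mathbb R^d$ onto a fixed $j$-dimensional subspace is at least $(1+\theta)j/d$ with probability at most $1/Q$.

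At time $t$, choose a unit vector $w_t\perp V_{t-1}$ and present the row $\sqrt{r/(1+\theta)}\,w_t$. Every subspace of $V_{t-1}$ has error greater than $\alpha$, so the algorithm pays at least one.

Consider a phase of $\lceil Q\rceil-1$ steps. Since $j/d=1/r$, a uniformly random $k$-dimensional subspace violates any one budget with probability at most $1/Q$. By a union bound, some subspace meets every budget in the phase. The offline solution moves to it at cost at most $d-k=j$, while the algorithm pays at least $Q-1$. $\blacksquare$

### B.5 Relative budgets and single-row updates

Fix $\beta>1$. For a large integer $n$, set
$$F=\frac1{\beta(1-k/n)-1}.$$
Add $n$ new coordinates, and permanently keep the $n$ rows $\sqrt{F/n}\,e_i$ in those coordinates. Present the rows of either construction by insertion, deleting each before inserting the next.

At all times after this setup, $(1-k/n)F\le\mathrm{OPT}_t\le F$. The offline solution has error at most $1+F\le\beta\,\mathrm{OPT}_t$, and Assumption 1 holds with the same $\kappa$.

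Every online subspace has error at least $(1-K/n)F$ on the permanent rows. An algorithm with expected total error at most $\alpha\beta\,\mathrm{OPT}_t$ therefore has expected error at most $(\alpha\beta-1+K/n)F$ on the current row. Projecting its subspaces onto the original coordinates increases neither this error, their dimensions, nor their recourse.

Taking $n$ large shows that Theorems 3 and 4 hold for budgets $\beta\,\mathrm{OPT}_t$, with $\alpha$ replaced by any number greater than $(\alpha\beta-1)/(\beta-1)$. This quantity tends to $\alpha$ as $\beta$ grows. For offline factor $1+\epsilon$ and online factor $1+3\epsilon$, it equals $3$, so the exponential bound for deterministic exact-rank algorithms applies.

## C Supplementary material for Section 7

**Proof of Proposition 1(a).** Let $d=2K$. A phase consists of $m$ zero rows followed by $2\sqrt\alpha\,w$, where $w$ is a uniform unit vector.

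At the last step, $\mathbb E\,w^\top P_{V_{t-1}}w\le1/2$, whereas accuracy requires $\mathbb E\,w^\top P_{V_t}w\ge3/4$. By Jensen's inequality, the expected online cost is at least $1/16$.

The offline solution rotates a line to $\operatorname{span}(w)$ in $m$ equal steps. It pays at most $2m\sin^2(\pi/(2m))\le\pi^2/(2m)$. Since $m$ is arbitrary, no finite ratio is possible. $\blacksquare$

**Proof of Proposition 1(b).** Normalize the norm so that rank-one projections have norm $1$. It then lies between the operator and nuclear norms. Let $d=k+2K$.

At the start of a phase, let $v_1,\dots,v_k$ be an orthonormal basis of the offline subspace $U$. Draw a uniform unit vector $u\in U^\perp$ and independent uniform signs $\sigma_i$. Present the rows $8k\sqrt\alpha\,x_i$ in order, where
$$x_i=v_i+\sigma_iu/k .$$
Their squared norms are at most $128\alpha k^2$. Their span differs from $U$ in one principal angle, whose tangent is $k^{-1/2}$. The offline solution moves to this span at cost at most $2/\sqrt k$.

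Let $V_0,\dots,V_k$ be the online subspaces in the phase, and let $M$ be their total movement in operator norm. We have:

- $\mathbb E\operatorname{dist}(x_i,V_i)\le1/(8k)$, by accuracy.
- $\mathbb E\operatorname{dist}(x_i,V_{i-1})\ge\mathbb E\operatorname{dist}(u,V_{i-1})/k$, by averaging over $\sigma_i$.
- $\operatorname{dist}(u,V_{i-1})\ge\operatorname{dist}(u,V_0)-M$.
- $\mathbb E\operatorname{dist}(u,V_0)\ge\mathbb E\operatorname{dist}(u,V_0)^2\ge1/2$.

Since $\|x_i\|\le\sqrt2$, these inequalities give
$$\sqrt2\,\mathbb EM\ge\sum_{i=1}^k\mathbb E\big[\operatorname{dist}(x_i,V_{i-1})-\operatorname{dist}(x_i,V_i)\big]\ge\frac38-\mathbb EM .$$
Hence $\mathbb EM\ge1/7$, and the ratio is at least $\sqrt k/14$. $\blacksquare$
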